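# The Exact Price of Performativity for Oracle-Efficient PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier changes the distribution on which it is tested. Known PAC guarantees under such performativity mostly cover individuals who react only to their own prediction, or particular strategic and adversarial responses. We consider arbitrary individual responses to finitely many predictions, and ask how well a standard learning algorithm, used as a black box, can be made to cope with them. We answer this exactly. For every family of responses, the smallest excess performative risk attainable over VC classes equals the integrality gap of an explicit linear program. A number of calls to ordinary empirical risk minimization that does not depend on the VC dimension $d$ attains this value. Improving on it requires $2^{\Omega(d)}$ calls, whatever the sample size and computing power. Apart from trivial families, the gap is zero exactly when the responses are submodular. In that case $O((d+\ln(1/\delta))/\epsilon^2)$ samples suffice, as without performativity, however many predictions each individual reacts to. For strategic classification with $k$ options per individual, the gap is $(k-1)/(2k)$.

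## 1 Introduction

People respond to published predictions. Applicants choose which profile to submit, drivers avoid roads that are forecast to be busy, and a warning about one bank can start a run on another. Performative prediction (Perdomo et al., 2020) accounts for this by evaluating a model on the distribution that it induces.

Kirev, Baltadzhiev and Konstantinov (2025) asked whether and when such problems are PAC learnable from pre-deployment data. They proved that minimizing a performative empirical risk (PERM) learns every VC class under linear label drifts and under certain bounded reweightings. In both models, the loss of an individual at $x$ depends on the classifier $h$ only through $h(x)$. PERM is then weighted classification, which standard empirical risk minimization (ERM) solves. For more general effects, they suggested analyzing repeated ERM on simulated responses.

In each of the three examples above, an individual reacts to several predictions. PERM is then no longer a weighted classification problem, and it can overfit when the number of predictions is large. This leaves a basic question: *for which performative effects does the ability to solve the ordinary learning problem give the ability to solve the performative one, and how much is lost for the others?*

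**Contributions** We answer both parts for all known individual responses that depend on finitely many predictions (Section 3).

First, we associate with each family $\Gamma$ of responses a number $\mathrm{gap}(\Gamma)$, defined without reference to hypothesis classes or samples. We prove that it is exactly the excess risk attainable by learners that access the class through an ERM oracle (Theorem 4.1). A form of repeated ERM attains it. The matching lower bound is exponential and uses no complexity assumption.

Next, we show that, unless a constant classifier is always optimal, the gap vanishes exactly for submodular responses (Section 5). For these, our learner has the optimal sample complexity of ordinary classification. If $\mathrm{NP}\ne\mathrm{RP}$, they are also the only non-trivial responses that preserve polynomial-time agnostic learnability.

Finally, we compute the gap in several models (Section 6). For strategic individuals with $k$ options, a class can contain a classifier with error about $1/(2k)$ while an oracle-efficient learner does no better than a coin flip. When spillovers are added to the linear drift of Kirev et al., their sign decides whether the gap is zero.

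## 2 Related Work

**Performative Prediction** Rodemann et al. (2026) prove generalization bounds for Lipschitz performative maps. Kim and Perdomo (2023) reduce outcome performativity to supervised learning when each outcome depends on the individual's own decision. Anagnostides et al. (2026) study the complexity of finding performatively stable points. We study optimality of the performative risk, for responses that couple several predictions.

**Strategic and Adversarial Classification** Strategic responses (Hardt et al., 2016) can increase sample complexity (Cohen et al., 2024). For linear classifiers, Sundaram et al. (2021) show that their tractability depends on whether preferences are adversarial in nature.

Under adversarial perturbations, VC classes are learnable, but only improperly (Montasser et al., 2019). Feige et al. (2015) and Montasser et al. (2020) give reductions to non-robust learning. In the agnostic case with $k$ perturbations, Ahmadi et al. (2024) use ordinary ERM to reach risk $2\,\mathrm{OPT}+\epsilon$ from $\tilde O(d\ln^2k/\epsilon^4)$ samples. Montasser (2026) obtains sample complexity linear in $d$ by bagging robust ERM, and Hanneke and Shaeiri (2026) obtain the optimal VC rates by thresholding a score. Our bagging and thresholding steps follow these last two works, and we claim no new sample bound for the adversarial loss itself. Its submodularity was used by Bungert et al. (2023). Each of these works treats one kind of response, whereas we classify all of them.

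**Constraint Satisfaction** Our relaxation is the basic linear program of valued constraint satisfaction. The role of submodularity there is classical (Creignou, 1995; Cohen et al., 2006; Thapper and Živný, 2016). Integrality gaps are known to determine approximability under the Unique Games Conjecture (Raghavendra, 2008), for constant-time algorithms (Yoshida, 2011), and for some value-oracle problems (Ene et al., 2013). Theorem 4.1 is a result of this kind for PAC learning. Here the losses are known, the hypothesis class is hidden, and the output must generalize. Hazan and Koren (2016) prove lower bounds for optimization oracles in online learning.

## 3 Framework

### 3.1 Basic Setup

The feature space $\mathcal X$ is countable, and its size enters none of our sample or oracle bounds. Labels lie in $\{0,1\}$. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension at most $d$, where $d\ge1$.

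**Performative distribution shift** The learner receives i.i.d. individuals $z=(x,y)$ from an unknown distribution $\mathcal D$. When a classifier $h$ is deployed, each $z$ moves to a random pair $(x',y')$ whose law is a known function of $z$ and $h$. This defines the performative map $\tilde{\mathcal D}(h,\mathcal D)$. Let $\ell_z(h)=\mathbb P[h(x')\ne y']$. The performative risk is
$$\mathrm{PR}(h)=\mathbb E_{z\sim\mathcal D}\,\ell_z(h).$$

**Responses** A *response* is a function $F:\{0,1\}^j\to[0,1]$, for some $j\ge1$. Let $\Gamma$ be any non-empty family of responses. A *$\Gamma$-agent* on a set $V$ is a loss of the form
$$h\mapsto F(h(v_1),\dots,h(v_j)),\qquad F\in\Gamma,\quad v_1,\dots,v_j\in V.$$
Points may repeat. The set of distinct points is the agent's *read set*. A performative map is a *$\Gamma$-map of arity $k$* if each $\ell_z$ is a $\Gamma$-agent on $\mathcal X$ whose read set $R_z$ has at most $k$ points. We also regard $\ell_z$ as a function on $\{0,1\}^{R_z}$. Given $z$, the learner can list $R_z$ and evaluate $\ell_z$.

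**Remark 3.1.** Every countable collection of $\Gamma$-agents arises from a performative map. For each agent $\ell$, add a feature point $x_\ell$ on which all hypotheses predict $0$. An individual at $x_\ell$ stays there, and its new label differs from $h(x_\ell)$ with probability $\ell(h)$. We may therefore specify instances directly as distributions over agents.

**ERM oracle** Given a finitely supported $w:\mathcal X\to\mathbb R$, the oracle returns an $h\in\mathcal H$ minimizing $\langle w,h\rangle=\sum_xw(x)h(x)$, with some fixed rule for ties. This is ordinary ERM on the sample in which $x$ has weight $|w(x)|$ and label $\mathbf 1\{w(x)<0\}$. An *oracle learner* accesses $\mathcal H$ only through such calls, and may output any classifier.

**Definition 3.1.** The *price of performativity* $\mathrm{price}(\Gamma)$ is the infimum of all $e\ge0$ with the following property. For all $k,\epsilon,\delta$, there is an oracle learner whose numbers of samples and calls are bounded by a polynomial in $d$, and whose output $\hat h$ satisfies
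$$\mathbb P\Big[\mathrm{PR}(\hat h)\le\inf_{h\in\mathcal H}\mathrm{PR}(h)+e+\epsilon\Big]\ge1-\delta\tag{1}$$
for every $\Gamma$-map of arity $k$, every class of VC dimension at most $d$, every oracle for it, and every $\mathcal D$.

**Definition rationale** With $e=0$, (1) is the criterion of Kirev et al., except that $\hat h$ may lie outside $\mathcal H$. For fixed $k$, Sauer's lemma shows that PERM meets it, provided that one can solve the PERM problem. The price measures what is lost when one can only solve the ordinary learning problem. Every method that reweights or relabels data, retrains, and combines the results is an oracle learner.

### 3.2 Examples

**Linear Drift** In the model of Kirev et al., $(x,y)$ keeps its features and receives label $1$ with probability $\alpha(h(x))y+\beta(h(x))$. The loss has the form $\ell^{\rm lin}_y(h(x))$, so the arity is one. Their reweighted loss, divided by its upper bound, also has arity one.

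**Spillovers** Give $x$ neighbours $x_j$ with weights $\omega_j\ge0$ that sum to one. With probability $1-\lambda$, the label follows the linear drift. Otherwise a neighbour is drawn according to $\omega$. Under a *positive* spillover the label becomes $h(x_j)$, as when a congestion forecast diverts traffic onto an adjacent road. Then
$$\ell_z(h)=(1-\lambda)\,\ell^{\rm lin}_y(h(x))+\lambda\sum_j\omega_j\mathbf 1\{h(x)\ne h(x_j)\}.\tag{2}$$
Under a *negative* spillover the label becomes $1-h(x_j)$, as when a rival who is predicted to succeed takes a scarce resource. Then "$\ne$" in (2) is replaced by "$=$".

**Contagion** A sound bank ($y=0$) fails if the classifier flags any bank in a random set $C\ni x$ from which panic would reach it. Its loss is $\mathbb E_C\max_{x'\in C}h(x')-h(x)$. An unsound bank fails regardless and has loss $1-h(x)$.

**Adversarial Perturbations** The loss is $\max_{x'\in R_z}\mathbf 1\{h(x')\ne y\}$.

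**Strategic Classification** An applicant has at most $k$ available profiles, and submits an accepted one if there is any. The loss is $\max_{x'\in R_z}h(x')$ if $y=0$, and $1-\max_{x'\in R_z}h(x')$ if $y=1$.

## 4 PAC Learnability under General Responses

### 4.1 Relaxed Performative Risk

A *score* is a function $f:\mathcal X\to[0,1]$. A *coupling* of $f$ on $R_z$ is a random $u\in\{0,1\}^{R_z}$ with $\mathbb E\,u(x)=f(x)$ for all $x\in R_z$. The relaxed loss and the relaxed risk are
$$\check\ell_z(f)=\min_{\text{couplings }u}\mathbb E\,\ell_z(u),\qquad \mathrm{RR}(f)=\mathbb E_z\,\check\ell_z(f).$$
The relaxation lets each agent correlate the predictions it reads in the most favourable way. The choices of different agents need not be compatible.

**Definition 4.1.** The *gap* of $\Gamma$ is
$$\mathrm{gap}(\Gamma)=\sup\Big(\min_{h:V\to\{0,1\}}\mathrm{PR}(h)-\min_{f:V\to[0,1]}\mathrm{RR}(f)\Big),$$
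where the supremum is over finite sets $V$ and discrete distributions over $\Gamma$-agents on $V$.

The gap is non-negative, since $\mathrm{RR}$ agrees with $\mathrm{PR}$ on classifiers.

A response is *submodular* if $F(a\vee a')+F(a\wedge a')\le F(a)+F(a')$ for all $a,a'$. Repeating arguments preserves this property. Write $\|f\|_z=\max_{x\in R_z}|f(x)|$ and $f^\theta=\mathbf 1\{f>\theta\}$. The next lemma collects standard facts about convex closures (Lovász, 1983).

**Lemma 4.1.** *The function $\check\ell_z$ is convex, and*
$$|\check\ell_z(f)-\check\ell_z(f')|\le\Lambda\|f-f'\|_z\tag{3}$$
*holds with $\Lambda=k$. If $\ell_z$ is submodular, then (3) holds with $\Lambda=2$, we have $\check\ell_z(f)=\int_0^1\ell_z(f^\theta)\,d\theta$, and $\theta\mapsto\ell_z(f^\theta)$ has total variation at most $2$.*

### 4.2 The Price Equals the Gap

**Theorem 4.1.** *For every family $\Gamma$, $\mathrm{price}(\Gamma)=\mathrm{gap}(\Gamma)$. More precisely:*

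*(a) For $\Gamma$-maps of arity $k$, an oracle learner achieves (1) with $e=\mathrm{gap}(\Gamma)$ using*
$$O\Big(\frac{k^2d+\ln(1/\delta)}{\epsilon^2}+\frac{k^3}{\epsilon^4}\Big)\text{ samples and }O\Big(\frac{k^4\ln^2(2k/\delta)}{\epsilon^4}\Big)\text{ calls.}$$

*(b) For every $\epsilon>0$ there are $k$ and $d_0$ such that, for all $d\ge d_0$ and all $n$, some $\Gamma$-map of arity $k$ has the following property. For every oracle learner that uses $n$ samples and at most $2^{d/(k+2)}$ calls, there are a class of VC dimension at most $d$, an oracle and a distribution for which, with probability at least $0.9$,*
$$\mathrm{PR}(\hat h)\ge\min_{h\in\mathcal H}\mathrm{PR}(h)+\mathrm{gap}(\Gamma)-\epsilon .$$

Part (b) permits adaptive queries of any size and unlimited computation. It also covers learners that deploy classifiers and collect new data between calls, because a draw from $\tilde{\mathcal D}(h,\mathcal D)$ can be simulated from a fresh draw from $\mathcal D$.

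The proof of (b) hides a good hypothesis among exponentially many decoys. On each sampled read set, the good hypothesis follows an optimal coupling, while the decoys have independent labels with the same marginals. We show that no linear objective computed from the sample is likely to prefer it to all the decoys.

### 4.3 Learning a Score by Repeated ERM

The learner in (a) first finds a score with small relaxed risk, and then rounds it. Its inner loop combines Lagrangian decomposition with the multiplicative weights scheme of Feige et al. (2015).

**Retraining** The input is a multiset $S=\{z_1,\dots,z_m\}$, listed in random order. For each $i$, run exponential weights over the vectors $\pm\Lambda e_x$ with $x\in R_{z_i}$, where $e_x$ is the indicator of $x$. Let $g_i^t$ be their weighted mean in round $t$. For $t=1,\dots,T$:

1. Call the oracle on $\sum_ig_i^t$ to obtain $h^t$.
2. For each $i$, find $u_i^t\in\{0,1\}^{R_{z_i}}$ minimizing $\ell_{z_i}(u)-\langle g_i^t,u\rangle$.
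3. For each $i$, give each vector $v$ the gain $\langle v,h^t-u_i^t\rangle$.

Return $B(S)=\frac1T\sum_th^t$.

**Bagging** Given $Z_1,\dots,Z_n$, repeat the following $M$ times independently. Draw $t$ uniformly from $\{1,\dots,n\}$, keep each of $Z_1,\dots,Z_{t-1}$ independently with probability $1/2$, and apply $B$ to the kept individuals. Let $\hat f$ be the average of the $M$ results.

**Proposition 4.1.** *Suppose that (3) holds for all $z$ with some $\Lambda\ge1$. For suitable*
$$n=O\Big(\frac{\Lambda^2d+\ln(1/\delta)}{\epsilon^2}\Big),\qquad T,M=O\Big(\frac{\Lambda^2\ln(2k/\delta)}{\epsilon^2}\Big),$$
*we have $\mathrm{RR}(\hat f)\le\inf_{h\in\mathcal H}\mathrm{PR}(h)+\epsilon$ with probability at least $1-\delta$.*

To round $\hat f$, we group points by their approximate score and a random hash value. The number of groups does not depend on $d$. Definition 4.1 guarantees that some labelling of the groups is good, and fresh samples identify one.

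## 5 Learnability at No Price

Call $\Gamma$ *trivial* if there is a $b\in\{0,1\}$ such that $(b,\dots,b)$ minimizes every $F\in\Gamma$. The constant classifier $b$ is then always optimal. Combining Theorem 4.1 with the classical argument for Boolean valued constraints gives the following classification.

**Theorem 5.1.** *We have $\mathrm{price}(\Gamma)=0$ if and only if $\Gamma$ is trivial or all its responses are submodular.*

There is thus no intermediate regime. For each family, either a number of calls independent of $d$ reaches any accuracy, or some fixed accuracy needs $2^{\Omega(d)}$ calls. In the submodular case, the dependence on the arity almost disappears as well.

**Theorem 5.2.** *Suppose that all responses in $\Gamma$ are submodular. Thresholding $\hat f$ at a level chosen on fresh data achieves (1) with $e=0$ using*
$$O\Big(\frac{d+\ln(1/\delta)}{\epsilon^2}\Big)\text{ samples and }O\Big(\frac{\ln^2(2k/\delta)}{\epsilon^4}\Big)\text{ calls.}$$
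*The constants are universal. The remaining computation takes $\mathrm{poly}(d,k,1/\epsilon,\ln(1/\delta))$ arithmetic operations and evaluations of losses and hypotheses.*

This sample size is already necessary without performativity (Anthony and Bartlett, 1999). Leaving $\mathcal H$ is essential here. The construction of Montasser et al. (2019) shows that no proper learner, PERM included, has a sample bound free of $k$.

The same boundary governs algorithms that are not restricted to an oracle. Below, polynomial time means polynomial in the size parameter of the class and in $k$, $1/\epsilon$ and $1/\delta$.

**Corollary 5.1.** *Let $\Gamma$ be non-trivial and rational-valued, and assume $\mathrm{NP}\ne\mathrm{RP}$. The following are equivalent:*

*(i) Every class that is agnostically PAC learnable in polynomial time is also learnable in polynomial time, with $e=0$, under all $\Gamma$-maps.*

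*(ii) All responses in $\Gamma$ are submodular.*

## 6 The Price in Specific Models

We return to the examples of Section 3.2. Say that a linear drift has an *indifference point* if, for some $\eta\in[0,1]$, both predictions have the same expected loss when $y\sim\mathrm{Bernoulli}(\eta)$. This holds without drift, and in both the placebo and the traffic model of Kirev et al.

**Proposition 6.1.** *The price of performativity is:*

*(a) $0$ for linear drifts, positive spillovers, contagion and adversarial perturbations, and for any population that mixes them;*

*(b) $\lambda/2$ for negative spillovers of strength $\lambda$, if the linear drift has an indifference point;*

*(c) $(k-1)/(2k)$ for strategic classification with $k$ options.*

Theorem 5.2 applies to all the models in (a). In (c), two options per applicant already cost $1/4$. The non-submodular response there is that of the *qualified* applicants. If only unqualified applicants manipulate their profiles, the price is zero.

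## 7 Conclusion

We determined how much performative risk must be lost when a standard learner is used as a black box. The loss is an integrality gap. Among non-trivial responses it vanishes exactly for the submodular ones, which are also learnable at the ordinary VC rate.

The price is a worst case over classes and over the placement of responses, so a particular class or network may admit better algorithms. Our results also assume a known map under which individuals respond separately. Responses that depend on the population as a whole, and problems with more than two labels, are natural next cases.

---

# Supplementary Material

- Appendix A contains the proofs for Section 4.
- Appendix B contains the proofs for Sections 5 and 6.

## A Proofs for General Responses

Besides the inequalities of Hoeffding, Azuma and McDiarmid, we use two standard results.

- **(F1)** With $N$ experts and gains in an interval of length $b$, exponential weights has regret at most $b\sqrt{T\ln N/2}$ on every sequence of $T$ gain vectors (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
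- **(F2)** For any $x_1,\dots,x_m$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ih(x_i)\le C_0\sqrt{dm}$, with $C_0$ universal (Vershynin, 2018, Section 8.3).

### A.1 Proof of Lemma 4.1

A mixture of couplings of $f$ and $f'$ is a coupling of the corresponding mixture of scores. This gives convexity. A coupling of $f$ can be turned into one of $f'$ by changing each coordinate $x$ with probability $|f(x)-f'(x)|$. Since losses lie in $[0,1]$, a union bound gives (3) with $\Lambda=k$.

Now let $\ell=\ell_z$ be submodular, and view it as a function of subsets of $R=R_z$. List $R$ as $x_1,x_2,\dots$ in non-increasing order of $f$. Put $A_j=\{x_1,\dots,x_j\}$ and $g(x_j)=\ell(A_j)-\ell(A_{j-1})$. For every $A\subseteq R$, submodularity gives
$$\ell(A)-\ell(\emptyset)=\sum_{j:\,x_j\in A}\big[\ell(A\cap A_j)-\ell(A\cap A_{j-1})\big]\ge\sum_{x\in A}g(x),\tag{4}$$
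with equality for each $A_j$. Taking expectations, $\check\ell_z(f')\ge\ell(\emptyset)+\langle g,f'\rangle$ for every $f'$. For $f'=f$, the coupling $f^\theta$ with uniform $\theta$ attains equality, because its values are among the sets $A_j$. This proves the integral formula.

Apply (4) to $P=\{x:g(x)>0\}$. Since $\sum_{x\in R}g(x)=\ell(R)-\ell(\emptyset)$,
$$\|g\|_1=2\sum_{x\in P}g(x)-\sum_{x\in R}g(x)\le2\ell(P)-\ell(\emptyset)-\ell(R)\le2.$$
This bounds the total variation. It also gives $\check\ell_z(f)-\check\ell_z(f')\le\langle g,f-f'\rangle\le2\|f-f'\|_z$, and (3) follows by symmetry. ∎

### A.2 Proof of Proposition 4.1

Fix $h^*\in\mathcal H$ whose risk is within $\epsilon/2$ of the infimum. Put $\tau=\Lambda\sqrt{2\ln(2k)/T}$.

**Step 1: Retraining fits the sample.** Let $f=B(S)$ and $\bar u_i=\frac1T\sum_tu_i^t$. The best expert of agent $i$ has average gain $\Lambda\|f-\bar u_i\|_{z_i}$. By (F1),
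$$\Lambda\|f-\bar u_i\|_{z_i}\le\frac1T\sum_t\langle g_i^t,h^t-u_i^t\rangle+\tau.$$
A uniformly chosen $u_i^t$ is a coupling of $\bar u_i$. Using (3), and then the choice of $u_i^t$,
$$\begin{aligned}\check\ell_{z_i}(f)&\le\frac1T\sum_t\big[\ell_{z_i}(u_i^t)-\langle g_i^t,u_i^t\rangle+\langle g_i^t,h^t\rangle\big]+\tau\\&\le\ell_{z_i}(h^*)+\frac1T\sum_t\langle g_i^t,h^t-h^*\rangle+\tau.\end{aligned}$$
The oracle guarantees $\sum_i\langle g_i^t,h^t-h^*\rangle\le0$. Hence, for every multiset $S$,
$$\mathbb E\sum_{z\in S}\check\ell_z(B(S))\le\sum_{z\in S}\big(\ell_z(h^*)+\tau\big).\tag{5}$$

**Step 2: A leave-one-out bound.** This step rests on the stability of bagging (compare Soloff et al., 2024; Montasser, 2026). Let $A(S)$ be the expectation of $B(S')$, where $S'$ keeps each element of $S$ independently with probability $1/2$. It depends only on the multiset $S$.

Fix $S=\{z_1,\dots,z_m\}$. For uniform signs $\sigma$, let $S_\sigma=\{z_i:\sigma_i=1\}$, and define
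$$f_i^{\rm in}=\mathbb E[B(S_\sigma)\mid\sigma_i=1],\qquad f_i^{\rm out}=\mathbb E[B(S_\sigma)\mid\sigma_i=-1]=A(S_{-i}).$$
By Jensen's inequality and (5),
$$\sum_i\check\ell_{z_i}(f_i^{\rm in})\le2\,\mathbb E\sum_{i:\,\sigma_i=1}\check\ell_{z_i}(B(S_\sigma))\le\sum_i\big(\ell_{z_i}(h^*)+\tau\big).$$
Choose $x_i\in R_{z_i}$ and a sign $s_i$ with $s_i(f_i^{\rm in}-f_i^{\rm out})(x_i)=\|f_i^{\rm in}-f_i^{\rm out}\|_{z_i}$. These choices do not depend on $\sigma$. We have $f_i^{\rm in}-f_i^{\rm out}=2\,\mathbb E[\sigma_iB(S_\sigma)]$, and $B(S_\sigma)$ is an average of hypotheses. So (F2) gives
$$\sum_i\|f_i^{\rm in}-f_i^{\rm out}\|_{z_i}=2\,\mathbb E\sum_i\sigma_is_i\,B(S_\sigma)(x_i)\le2C_0\sqrt{dm}.$$
Together with (3), this yields
$$\frac1m\sum_i\big[\check\ell_{z_i}(A(S_{-i}))-\ell_{z_i}(h^*)\big]\le\tau+2C_0\Lambda\sqrt{d/m}.\tag{6}$$

**Step 3: High probability.** We use the forward and reverse martingale argument of Aden-Ali et al. (2023) and Dughmi et al. (2025). Let
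$$f_t=A(\{Z_1,\dots,Z_{t-1}\}),\qquad W_t=\check\ell_{Z_t}(f_t)-\ell_{Z_t}(h^*)\in[-1,1].$$
In the forward direction, $\mathbb E[W_t\mid Z_1,\dots,Z_{t-1}]=\mathrm{RR}(f_t)-\mathrm{PR}(h^*)$.

For the reverse direction, let $\mathcal F_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_n$. Then $\mathcal F_t\subseteq\mathcal F_{t-1}$, and $W_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the individual $Z_t$ is a uniform element of the multiset. So (6) gives $\mathbb E[W_t\mid\mathcal F_t]\le\tau+2C_0\Lambda\sqrt{d/t}$.

Apply the Azuma–Hoeffding inequality to $\sum_tW_t$ once in each direction. Let $\bar f=\frac1n\sum_tf_t$. By convexity, with probability at least $1-2\delta/3$,
$$\mathrm{RR}(\bar f)-\mathrm{PR}(h^*)\le\tau+4C_0\Lambda\sqrt{\frac dn}+2\sqrt{\frac{2\ln(3/\delta)}n}.$$

**Step 4: Finitely many bags.** Given the data, $\hat f$ is an average of $M$ independent scores with mean $\bar f$. Let $\Phi=\mathbb E_z\|\hat f-\bar f\|_z$. Hoeffding's maximal inequality on each read set gives $\mathbb E\Phi\le\sqrt{\ln(2k)/(2M)}$. Changing one of the $M$ scores changes $\Phi$ by at most $1/M$. So, with probability at least $1-\delta/3$,
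$$\mathrm{RR}(\hat f)-\mathrm{RR}(\bar f)\le\Lambda\Phi\le\Lambda\sqrt{\frac{\ln(2k)}{2M}}+\Lambda\sqrt{\frac{\ln(3/\delta)}{2M}}.$$
The stated $n$, $T$ and $M$ make the sum of the errors in Steps 3 and 4 at most $\epsilon/2$. ∎

### A.3 Proof of Theorem 4.1(a)

Apply Proposition 4.1 with $\Lambda=k$. Round $\hat f$ down to multiples of $\epsilon/k$, and call the result $f$. By (3), $\mathrm{RR}(f)\le\mathrm{RR}(\hat f)+\epsilon$.

Let $L=\lceil k^2/\epsilon\rceil$, and draw $\chi:\mathcal X\to\{1,\dots,L\}$ with pairwise independent uniform values. Call $z$ *separated* if $\chi$ is injective on $R_z$. The $\mathcal D$-probability of not being separated has expectation at most $\binom k2/L\le\epsilon/2$. It is therefore at most $\epsilon$ with probability at least $1/2$. Among $J=\lceil\log_2(1/\delta)\rceil$ independent draws of $\chi$, at least one has this property with probability at least $1-\delta$. Consider such a $\chi$.

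The map $\kappa(x)=(f(x),\chi(x))$ takes values in a set $V$ of size $O(k^3/\epsilon^2)$. Replacing each point $x$ by $\kappa(x)$ turns a separated $z$ into a $\Gamma$-agent on $V$. Since $\kappa$ is injective on $R_z$, the relaxed loss of this agent at the score $(a,b)\mapsto a$ equals $\check\ell_z(f)$.

Apply Definition 4.1 to the resulting distribution of agents, conditioned on separation. It provides $\phi:V\to\{0,1\}$ with
$$\mathbb E[\ell_z(\phi\circ\kappa)\mid z\text{ separated}]\le\mathbb E[\check\ell_z(f)\mid z\text{ separated}]+\mathrm{gap}(\Gamma).$$
Hence $\mathrm{PR}(\phi\circ\kappa)\le\mathrm{RR}(f)+\mathrm{gap}(\Gamma)+\epsilon$.

The learner minimizes the empirical performative risk on a fresh sample over all $J2^{|V|}$ classifiers $\phi\circ\kappa$. This needs no oracle calls. By Hoeffding's inequality, $O((|V|+\ln(J/\delta))/\epsilon^2)$ samples find one within $\epsilon$ of the best, with probability at least $1-\delta$. In total, the excess risk is at most $\mathrm{gap}(\Gamma)+4\epsilon$ with probability at least $1-3\delta$, and there are $MT$ calls. Rescaling $\epsilon$ and $\delta$ finishes the proof. ∎

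### A.4 Proof of Theorem 4.1(b)

By Definition 4.1, there are a finite set $V$, a distribution over $\Gamma$-agents $c$ on $V$, and a score $f$ such that the numbers
$$s=\min_{h:V\to\{0,1\}}\mathbb E_c\,\ell_c(h),\qquad \check s=\mathbb E_c\,\check\ell_c(f)$$
satisfy $s-\check s\ge\mathrm{gap}(\Gamma)-\epsilon/2$. Let $k$ be the largest size of a read set $R_c$.

Write $\pi_v=\mathrm{Bernoulli}(f(v))$ and $\pi_c=\bigotimes_{v\in R_c}\pi_v$. Let $\mu_c$ be the law of an optimal coupling for $c$. It has the same marginals as $\pi_c$, so $\pi_c(y)=0$ implies $\mu_c(y)=0$. Put $r_c=\mu_c/\pi_c$, with $0/0=0$. Since $V$ is finite, these ratios are uniformly bounded.

Let $K=2^d$ and $Q=\lfloor K^{1/(k+2)}\rfloor$, and let $N$ be a large integer. Below, $o(1)$ denotes a quantity that vanishes as $N/n^2\to\infty$, uniformly over learners.

**Step 1: The instance.** The domain is $V\times\{1,\dots,N\}$. An agent $z=(c,(i_v)_{v\in R_c})$ is a copy of $c$ that reads $(v,i_v)$ in place of $v$. Writing $h_z=(h(v,i_v))_{v\in R_c}$, we have $\ell_z(h)=\ell_c(h_z)$. By Remark 3.1, this defines a $\Gamma$-map of arity $k$.

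Let $\pi$ be the law of a classifier whose values $h(v,i)\sim\pi_v$ are independent. Draw *decoys* $h_1,\dots,h_{K-1}$ and a *target* $h^*$ independently from $\pi$. Together they form $\mathcal H$, whose VC dimension is at most $\log_2K=d$. The oracle breaks ties in the listed order, with the target last.

Let $\mathcal D_0$ draw $c$, and then independent uniform indices $i_v$. Define
$$\mathcal D_h(z)=\frac{\mathcal D_0(z)\,r_c(h_z)}{\zeta_h},\qquad \zeta_h=\mathbb E_{z\sim\mathcal D_0}\,r_c(h_z),$$
with $\mathcal D_h=\mathcal D_0$ if $\zeta_h=0$. The training sample $S=(z_1,\dots,z_n)$ is drawn from $\mathcal D_{h^*}$.

**Step 2: Drawing the sample first.** Let $P$ be the joint law of $(h^*,S)$. Call $S$ *disjoint* if its $n$ read sets are pairwise disjoint.

Define a second law $P'$ by first drawing $S\sim\mathcal D_0^n$. If $S$ is disjoint, draw $h^*_{z_t}\sim\mu_{c_t}$ independently for each $t$, and draw all other values $h^*(v,i)\sim\pi_v$ independently. If $S$ is not disjoint, draw $h^*\sim\pi$. For disjoint $S$ and $\zeta_h>0$,
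$$P'(h,S)=\pi(h)\prod_{t=1}^n\mathcal D_0(z_t)\,r_{c_t}(h_{z_t})=\zeta_h^n\,P(h,S).$$

The number $\zeta_h$ is a fixed polynomial in the label frequencies of $h$ on the sets $\{v\}\times\{1,\dots,N\}$. It equals $1$ when these frequencies are the $\pi_v$. Under $\pi$, they deviate from the $\pi_v$ by $O(N^{-1/2})$ in probability. So $\zeta_h^n=1+o(1)$ with probability $1-o(1)$.

When $\zeta_h\ge1/2$, the ratio $\mathcal D_h/\mathcal D_0$ is bounded, so $S$ is disjoint with probability $1-O(n^2/N)$. Thus $P'/P=1+o(1)$ on an event of $P$-probability $1-o(1)$, and the total variation distance between $P$ and $P'$ is $o(1)$.

From now on we work under $P'$, with the decoys and the learner's random bits still independent of $(h^*,S)$. We condition on these bits and on a disjoint $S$. The *decoy run* is the execution of the learner with an oracle that minimizes over the decoys only. Its queries and its output $g$ are independent of $h^*$.

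**Step 3: The oracle does not reveal the target.** Partition the domain into $k$ parts, so that each sampled read set meets each part in at most one point. The restriction of $h^*$ to any one part then has the same law as under $\pi$. The restrictions of a decoy to the $k$ parts are independent.

Let $\rho=1/(50kQ)$. For a query $w$, write $\langle w,h\rangle=\sum_{j=1}^kA_j(h)$, where $A_j$ is the contribution of part $j$. Choose quantiles $b_j$ with
$$\pi(A_j<b_j)\le\rho\le\pi(A_j\le b_j).$$
Say that a decoy *covers* $w$ if $A_j\le b_j$ for all $j$. For a fixed $w$, each decoy covers $w$ with probability at least $\rho^k$. Also, with probability at least $1-k\rho$, the target satisfies $A_j(h^*)\ge b_j$ for all $j$. If this holds and some decoy covers $w$, the oracle returns a decoy.

The queries depend on the decoys, which we handle by a union bound. Fix a sequence of fewer than $Q$ decoy indices. Consider the next query, if any, that the learner would ask after receiving these decoys as answers. It is independent of the other decoys, of which there are at least $K-Q$. So it is uncovered with probability at most $\exp(-\rho^k(K-Q))$. There are at most $K^Q$ such sequences. Hence every query of the decoy run is covered, except with probability
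$$\exp\big(Q\ln K-\rho^k(K-Q)\big).$$
Here $Q\ln K\le K^{1/(k+2)}\ln K$, while $\rho^k(K-Q)\ge\frac12(50k)^{-k}K^{2/(k+2)}$ for large $K$. The probability is therefore at most $1/50$ once $d\ge d_0(k)$.

The queries of the decoy run are independent of the target. So the target falls below one of their quantiles with probability at most $Qk\rho=1/50$. Outside these two events, induction on the calls shows that the real run coincides with the decoy run. Thus $\hat h=g$ with probability at least $0.96$.

**Step 4: The risks.** For a classifier $g'$, let $m_v(a,b)$ be the fraction of indices $i$ with $h^*(v,i)=a$ and $g'(v,i)=b$. By the definition of $\mathcal D_{h^*}$,
$$\zeta_{h^*}\,\mathrm{PR}(g')=\mathbb E_c\sum_{y,u\in\{0,1\}^{R_c}}r_c(y)\,\ell_c(u)\prod_{v\in R_c}m_v(y_v,u_v).\tag{7}$$
Condition also on the decoys, which fixes $g$. Outside at most $nk$ points, the values of $h^*$ are independent with laws $\pi_v$. By Hoeffding's inequality, with probability $1-o(1)$ we have $\zeta_{h^*}=1+o(1)$ and both of the following estimates.

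- For $g'=h^*$, we have $m_v(a,b)=\pi_v(a)\mathbf 1\{a=b\}+o(1)$. Then (7) gives $\mathrm{PR}(h^*)=\mathbb E_c\mathbb E_{\mu_c}\ell_c+o(1)=\check s+o(1)$.
- For $g'=g$, we have $m_v(a,b)=\pi_v(a)q_v(b)+o(1)$, where $q_v$ is the label frequency of $g$ on $\{v\}\times\{1,\dots,N\}$. Then (7) gives
$$\mathrm{PR}(g)=\mathbb E_{u\sim\bigotimes_{v\in V}q_v}\mathbb E_c\,\ell_c(u)+o(1)\ge s-o(1).$$

Combining Steps 2–4, with $P$-probability at least $0.96-o(1)$,
$$\mathrm{PR}(\hat h)-\mathrm{PR}(h^*)\ge s-\check s-o(1).$$
Take $N/n^2$ large. Averaging over the target and the decoys gives a fixed class and distribution as required. Since $2^{d/(k+2)}$ eventually exceeds every polynomial in $d$, parts (a) and (b) give $\mathrm{price}(\Gamma)=\mathrm{gap}(\Gamma)$. ∎

## B Proofs for Submodular Responses and Specific Models

### B.1 Proof of Theorem 5.1

By Theorem 4.1, it suffices to decide when the gap is zero. If $\Gamma$ is trivial, a constant classifier gives every agent its smallest possible loss, so the gap is zero. If all responses are submodular, Lemma 4.1 gives $\mathrm{RR}(f)=\int_0^1\mathrm{PR}(f^\theta)\,d\theta$, so the gap is again zero.

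For the converse we use a gadget of a kind that is standard in constraint satisfaction. A *combination* is a non-negative linear combination of responses from $\Gamma$, with their arguments filled by given Boolean variables.

**Lemma B.1.** *Suppose that $\Gamma$ is non-trivial and contains a non-submodular response. Then there are constants $c_0$ and $\gamma>0$, and a combination $G$ with weights summing to one, such that*
$$G(p,q,u,v)\ge c_0+\gamma\mathbf 1\{u=v\},\quad\text{with equality if }(p,q)=(0,1).$$
*The weights can be taken rational if $\Gamma$ is rational-valued.*

*Proof.* **Step 1.** We find a combination $P(u,v)$ all of whose minimizers have $u\ne v$. If there are $F,F'\in\Gamma$ with $F(\mathbf 0)<F(\mathbf 1)$ and $F'(\mathbf 1)<F'(\mathbf 0)$, take $P=F(u,\dots,u)+F'(v,\dots,v)$.

Otherwise, one constant vector $\mathbf b$ is at least as good as the other for every response. By non-triviality, $F(a)<F(\mathbf b)$ for some $F$ and $a$. Obtain $P$ from $F$ by placing $u$ where $a$ is $0$ and $v$ where $a$ is $1$.

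**Step 2.** If $P(0,1)=P(1,0)$ and $P(0,0)=P(1,1)$, then $P$ itself, normalized, proves the lemma. If $P(0,1)=P(1,0)$ and $P(0,0)\ne P(1,1)$, replace $P$ by $P(u,v)+P(u,u)$. This has a unique minimizer, at which $u\ne v$. After swapping the variables if necessary, we may therefore assume that $(0,1)$ is the unique minimizer of $P$.

**Step 3.** Take $F,a,a'$ with $F(a\vee a')+F(a\wedge a')>F(a)+F(a')$. Fill position $j$ with $p$, $q$, $u$ or $v$ according to whether $(a_j,a'_j)$ is $(0,0)$, $(1,1)$, $(1,0)$ or $(0,1)$. At $(p,q)=(0,1)$, the result is a constant plus $c_1u+c_2v+c_3uv$, with $c_3>0$.

At $(p,q)=(0,1)$, the combination $P(u,q)$ is strictly increasing in $u$, and $P(p,u)$ is strictly decreasing in $u$. Add non-negative multiples of these, and of their analogues in $v$, to make $c_1=c_2=-c_3/2$. The result at $(p,q)=(0,1)$ is a constant plus $\frac{c_3}2\mathbf 1\{u=v\}$.

Finally, add a multiple of $P(p,q)$ so large that every value with $(p,q)\ne(0,1)$ exceeds every value with $(p,q)=(0,1)$, and normalize. ∎

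Given a graph, add two points $p$ and $q$ to its vertex set. Draw an agent by choosing a uniform edge $(u,v)$, and then a term of $G(p,q,u,v)$ according to its weight. Let $\mathrm{uncut}(h)$ be the fraction of edges whose endpoints receive the same prediction. Then
$$\mathrm{PR}(h)\ge c_0+\gamma\,\mathrm{uncut}(h),\quad\text{with equality if }h(p)=0\text{ and }h(q)=1.\tag{8}$$

For a triangle, every classifier has risk at least $c_0+\gamma/3$. Let $f(p)=0$, $f(q)=1$, and $f=1/2$ on the vertices. All agents of an edge may use the coupling in which its endpoints differ, so $\mathrm{RR}(f)\le c_0$. Hence $\mathrm{gap}(\Gamma)\ge\gamma/3>0$. ∎

### B.2 Proof of Theorem 5.2

Apply Proposition 4.1 with $\Lambda=2$, and condition on $\hat f$. By Lemma 4.1, some $\theta\in[0,1)$ has $\mathrm{PR}(\hat f^\theta)\le\mathrm{RR}(\hat f)$. The learner chooses the $\theta$ with the smallest empirical performative risk on $n$ fresh individuals $Z'_i$. This loses at most $2\Delta$, where
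$$\Delta=\sup_{\theta\in[0,1)}\Big|\frac1n\sum_i\psi_{Z'_i}(\theta)-\mathbb E_z\psi_z(\theta)\Big|,\qquad\psi_z(\theta)=\ell_z(\hat f^\theta).$$

Each $\psi_z$ is right-continuous and has total variation at most $2$. So, on $[0,1)$, we can write $\psi_z=\psi_z(0)+2\psi_z^+-2\psi_z^-$, where $\psi_z^\pm$ are distribution functions of random variables in $[0,1]$.

Given $Z'_i$, draw $U_i$ with distribution function $\psi^+_{Z'_i}$. The $U_i$ are i.i.d. with distribution function $\mathbb E_z\psi_z^+$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical distribution function has uniform error above $t$ with probability at most $2e^{-2nt^2}$. Its expected uniform error is thus at most $\sqrt{\pi/(2n)}$. By Jensen's inequality, the same bound holds for $\frac1n\sum_i\psi^+_{Z'_i}$, and likewise for $\psi^-$. Therefore
$$\mathbb E\Delta\le\frac1{2\sqrt n}+4\sqrt{\frac\pi{2n}}\le\frac6{\sqrt n}.$$
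McDiarmid's inequality gives $\Delta\le6/\sqrt n+\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$. Rescaling $\epsilon$ and $\delta$ gives the stated numbers of samples and calls.

Step 2 of Retraining minimizes a submodular function of at most $k$ variables. This takes $\mathrm{poly}(k)$ operations and evaluations (Schrijver, 2000). The values of $\hat f$ are multiples of $1/(MT)$, so only $MT$ thresholds need to be compared. ∎

### B.3 Proof of Corollary 5.1

**(ii) implies (i).** Let $\mathcal A$ be a polynomial-time agnostic learner for $\mathcal H$, possibly improper. Answer a query $w$ by running $\mathcal A$, with accuracy and failure probability both $\epsilon$, on i.i.d. draws from the normalized weighted sample of $w$. If $w=0$, run it on any fixed labelled point.

On a multiset of size $m$ we have $\|w\|_1\le2m$, so $\mathbb E\langle w,h^t-h^*\rangle\le4\epsilon m$. Hence (5) holds with $\tau+4\epsilon$ in place of $\tau$. Rounding the coordinates of the $g_i^t$ to precision $\epsilon/k$ adds another $O(\epsilon)$.

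The outputs of $\mathcal A$ at this accuracy have descriptions of polynomial length, independent of $m$. They therefore lie in a class of polynomial VC dimension. Steps 2–4 of Appendix A.2 use only (5) and the bound (F2) for the class of possible outputs. So the proof of Theorem 5.2 applies with that dimension in place of $d$.

**(i) implies (ii).** Suppose that some response is not submodular. The class of all classifiers on $N$ points is agnostically learnable in polynomial time, by taking a majority vote at each point.

Given a graph with $N-2$ vertices, we can sample efficiently from the distribution in (8). A classifier with excess risk at most $\gamma/40$ cuts a fraction of the edges that is within $1/40$ of the optimum. The optimum is at least $1/2$, so this is a $19/20$-approximation to Max-Cut. Any constant ratio above $16/17$ is NP-hard (Håstad, 2001). Thus (i) would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

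### B.4 Proof of Proposition 6.1

By Theorem 4.1, it suffices to compute the gaps.

**(a)** Functions of one variable, $\mathbf 1\{u\ne v\}$, $\max_ju_j$ and $1-\min_ju_j$ are submodular. Each listed loss is a non-negative combination of these.

**(b)** For the upper bound, round a score independently at each point. The linear part of the loss has the same expectation under every coupling. Two distinct points with scores $a$ and $b$ agree with probability at least $|1-a-b|$ under any coupling. Under independent rounding, they agree with probability $ab+(1-a)(1-b)$. The difference is
$$2\min\{ab,(1-a)(1-b)\}\le1/2.$$
A repeated point contributes no difference. So the gap is at most $\lambda/2$.

For the lower bound, take $m$ points. Let the individual and its single neighbour be a uniform pair of distinct points, and draw $y$ independently at the indifference point. The linear part of the risk is then a constant, $c$ say. The score $f\equiv1/2$ has relaxed risk $c$, because each pair can be coupled to disagree. Every classifier agrees on at least a fraction $\frac12-\frac1{2(m-1)}$ of the pairs. Letting $m\to\infty$ gives the gap $\lambda/2$.

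**(c)** For the lower bound, take $k$ points and two equally likely applicants, one with each label, who can both submit any of them. Every classifier has risk $1/2$. Under $f\equiv1/k$, the unqualified applicant has relaxed loss $1/k$, by making all predictions equal. The qualified applicant has relaxed loss $0$, by making exactly one prediction positive. So the gap is at least $\frac12-\frac1{2k}$.

For the upper bound, fix a score $f$ and an applicant $z$. Put $a=\max_{x\in R_z}f(x)$ and $b=\min\{ka,1\}$. Under every coupling, the probability of acceptance lies in $[a,b]$. Draw a single threshold $\theta$, common to all applicants, with
$$\mathbb P[\theta<t]=\tfrac12\big(t+\min\{kt,1\}\big),\qquad t\in[0,1].$$
Then $f^\theta$ accepts the applicant with probability $(a+b)/2$. For either label,
$$\mathbb E_\theta\,\ell_z(f^\theta)-\check\ell_z(f)\le\frac{b-a}2\le\frac{k-1}{2k}.$$
Averaging over $z$ and choosing the best $\theta$ completes the proof. ∎
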